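# Transient Performance of Tube-based Economic MPC without Closed-loop Dissipativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known transient performance bounds for tube-based economic model predictive control (MPC) with an optimized nominal initial state assume a dissipation inequality along the closed loop. We replace it by a weaker condition, which holds for strictly convex problems with a continuous storage function and which an arbitrarily small update threshold enforces in general. The non-averaged bound is preserved, and the transient bound holds at all but a bounded number of times. We then compare the real closed loop with the best input sequence that knows the entire disturbance. This second result concerns small tubes and the original stage cost. It assumes local differentiability, controllability, strict feasibility and a continuous storage function, but nothing about the closed loop. If tube and disturbances have radius $r$, they cause a loss of $o(r)$ per step. For dissipation of order $d$ and $\beta$-Hölder derivatives the loss is $O(r^{d/(d-\beta)})$, and no causal controller guarantees a larger exponent on this class.

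## 1. INTRODUCTION

Economic MPC (EMPC) minimizes a stage cost that need not be smallest at a steady state. Its first guarantees concerned the asymptotic average cost (Amrit et al., 2011; Grüne, 2013). Non-averaged and transient bounds followed in Grüne and Panin (2015) with terminal conditions and in Grüne and Stieler (2014) without them. Such bounds have since been obtained for stochastic problems (Schießl et al., 2024) and for periodic operation (Mair et al., 2026).

Under bounded disturbances, tube-based schemes keep the real state near a nominal one, whose initial value is optimized at every step (Mayne et al., 2005; Bayer et al., 2014, 2018; Schwenkel et al., 2020). Klöppelt et al. (2021) proved non-averaged and transient bounds for these schemes, with two limitations. First, their Theorems 1, 2 and 4 assume that the re-initialized nominal sequence is strictly dissipative (their Assumption 7). They report that this fails in their own example, where it is enforced by a constraint involving the storage function. Second, their benchmark is an undisturbed trajectory. With the original stage cost, their bound on the real cost over $T$ steps contains an error of order $Tr$, where $r$ is the tube radius.

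Later pathwise bounds are also of first order. Degner et al. (2024) bound the cost of robust adaptive EMPC, relative to an optimized setpoint, by a term of order $\sqrt T\|w\|_2$. Lin et al. (2022) compare MPC with the optimum in hindsight, assuming convex costs and decaying sensitivities. Their bound is of order $\sqrt{TE}+E$, where $E$ measures the squared prediction errors. Messerer et al. (2024) obtain a fourth-order bound for a different criterion, namely the expected cost relative to the causal optimum in smooth, unconstrained, finite horizon problems.

This paper addresses both limitations. Theorem 1 weakens closed-loop dissipativity to a condition that can be verified in advance, or enforced without knowing a storage function. The difference is substantial: for smooth controllable problems with terminal conditions, closed-loop dissipativity forces the cost gradient to vanish at the optimal steady state (Remark 2). Theorem 2 uses no closed-loop assumption. For small tubes, and under Assumptions 7 and 8 on the open-loop data, it shows that the real closed loop is optimal in hindsight up to an explicit error of higher than first order per step. With a penalty on the nominal initial state, this error depends on the realized disturbances only. Both theorems cover schemes with and without terminal conditions.

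Section 2 describes the setting, and Section 3 contains two turnpike estimates. Sections 4 and 5 treat the nominal sequence and the real trajectory. Section 6 shows by examples in which respects the results are sharp, and Section 7 concludes.

*Notation:* The Euclidean norm is $|\cdot|$, and $B_s$ is the closed ball of radius $s$ about the origin. Functions of class $\mathcal K$ are continuous, strictly increasing and zero at zero; those in $\mathcal K_\infty$ are also unbounded. Functions of class $\mathcal L$ are continuous and decrease strictly to zero.

## 2. PROBLEM SETUP

After inserting a tube feedback $u=\pi(x,v)$, the system and its constraints read
$$x_{t+1}=f_\pi(x_t,v_t,w_t),\qquad (x_t,v_t)\in\mathbb Z_\pi,\quad w_t\in\mathbb W,\tag{1}$$
with $x_t\in\mathbb R^n$ and stage cost $L_\pi(x,v)$. We write $\xi=(z,v)$ for nominal state-input pairs and $F(\xi)=f_\pi(z,v,0)$. A tube cross section $\Omega$ defines the tightened set
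$$\bar{\mathbb Z}=\{(z,v)\mid (z+e,v)\in\mathbb Z_\pi\ \ \forall e\in\Omega\}.$$
The nominal stage cost $\ell$ may be $L_\pi$, or its average or maximum over the tube.

**Assumption 1.** The map $f_\pi$ is continuous, the sets $\mathbb W,\Omega,\bar{\mathbb Z}$ are compact, and $\ell$ is Lipschitz on $\bar{\mathbb Z}$. If $x-z\in\Omega$, $(x,v)\in\mathbb Z_\pi$ and $w\in\mathbb W$, then $f_\pi(x,v,w)-F(z,v)\in\Omega$.

We place the robust optimal steady state at the origin and subtract its cost, so that $F(0)=0$ and $\ell(0)=0$. A *path* is a sequence $\xi_j\in\bar{\mathbb Z}$ with $z_{j+1}=F(\xi_j)$. Its cost is $\sum_j\ell(\xi_j)$.

**Assumption 2.** The origin is interior to $\bar{\mathbb Z}$. There are $\alpha\in\mathcal K_\infty$ and $\lambda:\mathbb R^n\to[-\bar\lambda,\bar\lambda]$ with $\lambda(0)=0$ such that
$$\lambda(F(\xi))-\lambda(z)\le\ell(\xi)-\alpha(|\xi|)\qquad\forall\xi\in\bar{\mathbb Z}.\tag{2}$$

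Local controllability is used in the form of Schwenkel et al. (2020).

**Assumption 3.** There are $M\in\mathbb N$ and $\rho,c_0>0$ such that any $y,y'\in B_\rho$ are joined by a path of length $M$ with $|\xi_j|\le c_0\max\{|y|,|y'|\}$.

We call such a path a *link*. Its cost is at most $c_1\max\{|y|,|y'|\}$ for a constant $c_1$. The nominal optimal value is
$$V_N(z)=\min\Big\{\sum_{j=0}^{N-1}\ell(\xi_j)+V_{\rm f}(z_N)\ \Big|\ \text{paths with } z_0=z,\ z_N\in\mathbb X_{\rm f}\Big\},\tag{3}$$
with value $+\infty$ if there is no such path. Without terminal conditions, $\mathbb X_{\rm f}=\mathbb R^n$, $V_{\rm f}$ is constant, and we set $\chi=1$. With terminal conditions we set $\chi=0$.

**Assumption 4.** If $\chi=0$, then $\mathbb X_{\rm f}$ is closed and contains $0$, and $V_{\rm f}$ is continuous with $V_{\rm f}(0)=0$. Each $z\in\mathbb X_{\rm f}$ admits $\xi=(z,v)\in\bar{\mathbb Z}$ with $F(\xi)\in\mathbb X_{\rm f}$ and $\ell(\xi)+V_{\rm f}(F(\xi))\le V_{\rm f}(z)$.

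By compactness, $V_N$ is lower semicontinuous with compact domain. Let $V_\infty(z)$ be the infimum of $\limsup_T\sum_{j<T}\ell(\xi_j)$ over infinite paths from $z$, and let $\bar{\mathbb X}_\infty$ be the set of states admitting such a path.

**Algorithm 1.** Fix $\theta,\eta\ge0$. At time $t$, let $z_t$ solve
$$\min_z\ V_N(z)+\theta|x_t-z|\quad\text{s.t.}\quad x_t-z\in\Omega.\tag{4}$$
If $t\ge1$ and this improves on the candidate $F(\xi_{t-1})$ by less than $\eta$, take $z_t=F(\xi_{t-1})$ instead. Let $\xi_t=(z_t,v_t)$ be the first element of an optimal path for $V_N(z_t)$, and apply $u_t=\pi(x_t,v_t)$.

The scheme of Klöppelt et al. (2021) is the case $\theta=\eta=0$. The threshold $\eta$ is a form of hysteresis switching (Morse et al., 1992). Penalties on the nominal initial state appear, for instance, in Köhler and Zeilinger (2022).

Along the closed loop we define the *gain* of the re-initialization and the *dissipation defect*,
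$$g_t=V_N(F(\xi_t))-V_N(z_{t+1}),\qquad \nu_t=\lambda(z_{t+1})-\lambda(z_t)-\ell(\xi_t)+\alpha(|\xi_t|).\tag{5}$$
Closed-loop dissipativity requires $\nu_t\le0$. Inequality (2) gives only $\nu_t\le\lambda(z_{t+1})-\lambda(F(\xi_t))$.

## 3. PRELIMINARY RESULTS

Assumptions 1–4 hold in this section. The arguments follow Grüne (2013), Grüne and Stieler (2014) and Schwenkel et al. (2020). We give them because we need constants that do not depend on the tube or the terminal ingredients.

By (2), every path from $y$ to $y'$ satisfies
$$\sum_j\ell(\xi_j)\ge\lambda(y')-\lambda(y)+\sum_j\alpha(|\xi_j|).\tag{6}$$
Applied to links, this gives $|\lambda(y)|\le c_1|y|$ on $B_\rho$. It also shows that an infinite path whose partial costs are bounded above converges to $0$. Such a path can be closed by a link of vanishing cost. Hence $V_\infty(z)$ is the infimal cost of finite paths from $z$ to $0$, and
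$$V_\infty(z)+\lambda(z)\ge\alpha(|z|)\ \ \forall z,\qquad |V_\infty(z)|\le c_1|z|\ \ \forall z\in B_\rho.\tag{7}$$

If $\chi=0$, the terminal controller generates a path with bounded cost, which therefore converges to $0$. Thus $V_{\rm f}\ge V_\infty$ on $\mathbb X_{\rm f}$, $V_N\ge V_\infty$, and $V_N(0)=0$. If $\chi=1$, the constant $V_{\rm f}$ does not affect the algorithm, and by (6) we can choose it in $[0,\bar\lambda]$ so that $\inf_NV_N(0)=0$. In both cases, $\inf_NV_N(0)=0$ and $V_{\rm f}\ge-\bar\lambda$.

**Lemma 1.** *For every $c\ge0$ there are $N_0$ and $\delta\in\mathcal L$, depending only on $c,\alpha,\bar\lambda,M,\rho,c_1$, with the following property. If $N\ge N_0$ and $\min\{V_N(z),V_\infty(z)\}\le c$, then*
$$|V_N(z)-V_\infty(z)|\le\delta(N),\tag{8}$$
*and every optimal path $\xi_j^*$ of (3) satisfies $V_\infty(z_1^*)<\infty$ and*
$$\ell(\xi_0^*)+V_N(z_1^*)\le V_N(z)+\chi\delta(N),\tag{9}$$
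$$\sum_{j<M}\alpha(|\xi_j^*|)\le V_N(z)+\lambda(z)+\delta(N).\tag{10}$$

*Proof.* Put
$$c'=c+2\bar\lambda+2,\quad N'=\lfloor N/4\rfloor,\quad s=\alpha^{-1}\Big(\frac{c'+1+2\bar\lambda}{N'}\Big),\quad\delta_0=(4c_1+2)s.$$
Let $N$ be so large that $N'\ge M$, $s\le\rho$ and $\delta_0\le1$. By (6), on a path of cost at most $c'+1$, any $N'$ indices include one with $|\xi_j|\le s$.

Let $V_\infty(y)\le c'$. Choose a path from $y$ to $0$ of cost at most $V_\infty(y)+s$. Choose also a path from $0$ into $\mathbb X_{\rm f}$ whose cost, including $V_{\rm f}$, is at most $s$. By resting at $0$, both may be taken of length at least $N'$.

The first path visits $B_s$ within its first $N'$ steps; replace what follows by a link to $0$. The second visits $B_s$ within its last $N'$ steps; replace what precedes by a link from $0$. Each discarded piece costs at least $-c_1s$, and each link at most $c_1s$. The total length is at most $2N'+2M\le N$, and we fill the remaining time by resting at $0$. Therefore
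$$V_N(y)\le V_\infty(y)+\delta_0.\tag{11}$$

In particular $V_N(z)\le c+1$, so $|\xi_k^*|\le s$ for some $M\le k<N$. The tail from $k$, including $V_{\rm f}$, costs at least $-c_1s$, because prepending a link from $0$ gives a nonnegative total. Hence, for $i=0,1$,
$$V_N(z)\ge\sum_{j<k}\ell(\xi_j^*)-c_1s\ge\sum_{j<i}\ell(\xi_j^*)+V_\infty(z_i^*)-2c_1s.\tag{12}$$

Take $\delta\in\mathcal L$ with $\delta(N)\ge2\delta_0$. The case $i=0$ and (11) give (8). The case $i=1$ gives $V_\infty(z_1^*)\le c'$, since $\ell\ge-2\bar\lambda$. Then (11) at $z_1^*$ gives (9) for $\chi=1$. For $\chi=0$, (9) follows by shifting the optimal path and using Assumption 4. The first inequality in (12) and (6) give (10). ∎

By (9) and Assumption 1, problem (4) is feasible at time $t+1$ whenever Lemma 1 applies to $z_t$. The next lemma shows that a long stretch of small defects brings the nominal state close to the origin.

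**Lemma 2.** *For $c\ge0$ and $s>0$ there are $k\in\mathbb N$ and $\nu>0$, depending only on $s$ and the quantities listed in Lemma 1, with the following property. Let $N\ge k$, $V_N(z_{t_0})\le c$, and $\nu_t-g_t\le\nu$ for $t_0\le t<T$. Then $V_N(z_t)\le c+2\bar\lambda+1$ for $t_0\le t\le T$. If $T\ge t_0+k$, then $|z_T|\le s$.*

*Proof.* Use Lemma 1 at level $c+2\bar\lambda+1$. Choose $s'\in(0,\rho]$ with $2c_1s'+\alpha(s')\le\min\{1,\alpha(s)\}$. Put $\nu=\alpha(s')/4$, and take $k\ge N_0$ with $\delta(k)\le\nu$ and $2\nu k\ge c+\bar\lambda$.

Let $Y_t=V_N(z_t)+\lambda(z_t)$. While the level is respected, (5) and (9) give
$$Y_{t+1}\le Y_t-\alpha(|\xi_t|)+2\nu.$$
If $|z_t|>s'$, the right side is at most $Y_t-2\nu$. Otherwise it is at most $2c_1s'+3\nu$, by (7) and (8). By induction, the level is respected and
$$Y_t\le\max\{c+\bar\lambda-2\nu(t-t_0),\ 2c_1s'+3\nu\}.$$
For $T\ge t_0+k$ we obtain $\alpha(|z_T|)\le Y_T+\nu\le\alpha(s)$. ∎

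## 4. PERFORMANCE RESULTS FOR THE NOMINAL SEQUENCE

In this section $\theta=0$, the tube may have any size, and $J_T^{\rm cl}=\sum_{t<T}\ell(\xi_t)$. The first of our two further assumptions follows from uniform exponential reachability of the steady state.

**Assumption 5.** There is $c_V$ with $V_\infty\le c_V$ on $\bar{\mathbb X}_\infty$.

The second allows the closed loop to violate the dissipation inequality, provided that each violation comes with some gain.

**Assumption 6.** For every sufficiently large $N$ and every $\nu>0$ there is $\sigma(N,\nu)\in(0,\infty]$ such that, along all closed loops with $z_0\in\bar{\mathbb X}_\infty$, $\nu_t>\nu$ implies $g_t\ge\sigma(N,\nu)$.

**Proposition 1.** *Under Assumptions 1–5, Assumption 6 holds in each of the following cases.*

1. *The closed loop is dissipative, i.e., $\nu_t\le0$. Here $\sigma=\infty$.*
2. *$\eta>0$. Here $\sigma=\eta$.*
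3. *$\eta=0$, $\lambda$ is continuous, $F$ is linear, $\bar{\mathbb Z},\Omega,\mathbb X_{\rm f},V_{\rm f}$ are convex, and $\ell$ is strictly convex. Here $\sigma$ is independent of $N$.*
4. *$\eta=0$, $\lambda$ is continuous, and on its set of feasible states $x$, problem (4) has a unique minimizer and a continuous optimal value.*

*Proof.* Case 1 is immediate. Let $\nu_t>\nu$ and $y=F(\xi_t)$, so that $\lambda(z_{t+1})-\lambda(y)>\nu$. Then $z_{t+1}\ne y$, which settles case 2. In cases 3 and 4, uniform continuity gives $|z_{t+1}-y|\ge s$ for some $s=s(\nu)>0$.

In case 3, let $\sigma>0$ be the minimum of $\ell(\xi)+\ell(\xi')-2\ell(\frac{\xi+\xi'}2)$ over $\xi,\xi'\in\bar{\mathbb Z}$ with $|\xi-\xi'|\ge s$. The midpoint $\bar z$ of $y$ and $z_{t+1}$ is feasible in (4). Averaging the two optimal paths gives
$$2V_N(z_{t+1})\le2V_N(\bar z)\le V_N(y)+V_N(z_{t+1})-\sigma,$$
that is, $g_t\ge\sigma$.

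In case 4, suppose that such triples $(x_{t+1},y,z_{t+1})$ exist with gains tending to zero. Pass to a convergent subsequence. Since $V_N$ is lower semicontinuous and the optimal value is continuous, both limiting nominal states solve (4) at the limiting real state. They are at distance at least $s$, a contradiction. ∎

The idea of the following theorem is that gains are subtracted from the closed-loop cost. Once they exceed the largest possible storage, convergence is no longer needed.

**Theorem 1.** *Let Assumptions 1–6 hold and $\theta=0$. There is $\delta\in\mathcal L$ such that for every $\varepsilon>0$ there are $k\in\mathbb N$ and $\nu>0$ with the following property. For every $N\ge k$ and every closed loop with $z_0\in\bar{\mathbb X}_\infty$, problem (4) remains feasible, and*
$$J_T^{\rm cl}\le V_\infty(z_0)+\varepsilon+\chi T\delta(N)\tag{13}$$
*holds for all $T\ge k$, with at most $k\bar\lambda/\sigma(N,\nu)$ exceptions.*

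*Proof.* Use Lemma 1 with $c=c_V+1$. Choose $s\in(0,\rho]$ with $c_1s\le\varepsilon/2$, and take $k,\nu$ from Lemma 2. Enlarge $k$ so that Lemma 1 and Assumption 6 apply for $N\ge k$ and $\delta(k)\le\min\{1,\varepsilon/4\}$.

We have $V_N(z_0)\le c$. If $V_N(z_t)\le c$, then $F(\xi_t)\in\bar{\mathbb X}_\infty$, so $V_N(z_{t+1})\le V_N(F(\xi_t))\le c$. Thus feasibility and the level $c$ persist, and $g_t\ge0$.

Put $G_T=\sum_{t<T}g_t$. Summing (9) and using (8) yields
$$J_T^{\rm cl}\le V_\infty(z_0)-V_\infty(z_T)-G_T+2\delta(N)+\chi T\delta(N).\tag{14}$$
Suppose that (13) fails at $T\ge k$. Since $-V_\infty\le\lambda$, we have $\lambda(z_T)-G_T>\varepsilon/2$. Hence $G_T<\bar\lambda$ and $|z_T|>s$.

By Lemma 2, some $t\in\{T-k,\dots,T-1\}$ has $\nu_t>\nu$. This index satisfies $g_t\ge\sigma(N,\nu)$ and $G_{t+1}<\bar\lambda$. There are at most $\bar\lambda/\sigma(N,\nu)$ indices with these two properties, and each accounts for at most $k$ values of $T$. ∎

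Let $J_T^*(z_0,\kappa)$ be the least cost of a path of length $T$ from $z_0$ into $B_\kappa$. We obtain the non-averaged and the transient bound as follows.

**Corollary 1.** *Let the assumptions of Theorem 1 hold. If $\chi=0$, there is $\delta_1\in\mathcal L$ such that, for all sufficiently large $N$,*
$$\limsup_{T\to\infty}J_T^{\rm cl}\le V_\infty(z_0)+\delta_1(N).$$
*For either value of $\chi$, every $\kappa\le\rho$ and every $T$ satisfying (13),*
$$J_T^{\rm cl}\le J_T^*(z_0,\kappa)+\varepsilon+c_1\kappa+\chi T\delta(N).$$

*Proof.* Finitely many exceptions do not affect the upper limit, and $\varepsilon$ is arbitrary. Appending a link shows that $V_\infty(z_0)\le J_T^*(z_0,\kappa)+c_1\kappa$. ∎

**Remark 1.** Under closed-loop dissipativity, $\sigma=\infty$ and there are no exceptions. Corollary 1 then recovers Theorems 1, 2 and 4 of Klöppelt et al. (2021) for large $N$ and $T$. If $\ell$ is the maximum of $L_\pi$ over the tube, the bounds also hold for the real cost, because $L_\pi(x_t,v_t)\le\ell(\xi_t)$.

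For strictly convex problems, the exceptions also disappear if the tube is invariant with a margin. This requires no change to the original scheme.

**Corollary 2.** *Let Assumptions 1–5 and case 3 of Proposition 1 hold, with $\theta=0$. Suppose that for some $\mu>0$ the invariance condition of Assumption 1 holds in the form $f_\pi(x,v,w)-F(z,v)+B_\mu\subseteq\Omega$. Then $k$ in Theorem 1 can be chosen so that (13) holds for all $N,T\ge k$.*

*Proof.* If $V_\infty\ge0$ everywhere, use (14). Otherwise, convexity of $V_\infty$ and $V_\infty(0)=0$ give $y\in B_{\mu/2}$ with $V_\infty(y)=-2g<0$.

By (7), (8) and (10), $F(\xi_t)$ is arbitrarily small if $|z_t|\le s$ with $s$ small and $N$ large. In that case $y$ is feasible in (4) at time $t+1$, and $g_t\ge V_N(F(\xi_t))-V_N(y)\ge g$.

Take $k',\nu'$ from Lemma 2 for this $s$. Any $k'+1$ consecutive steps contain one with $\nu_t>\nu'$ or $|z_t|\le s$, and hence a gain of at least $\min\{\sigma,g\}$. Thus $G_T\ge\bar\lambda$ from a time on that is independent of $N$ and of the closed loop. Now (14) implies (13). ∎

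## 5. PERFORMANCE RESULTS FOR THE REAL TRAJECTORY

We turn to the real cost $\mathcal J_T^{\rm cl}=\sum_{t<T}L_\pi(x_t,v_t)$, with $\eta=0$. The benchmark $\mathcal J_T^*(x_0,w,\kappa)$ is the least cost of a trajectory of (1) that starts at $x_0$, is driven by the *same disturbance* $w$, and ends in $B_\kappa$ at time $T$. It knows $w$ in advance and obeys only the untightened constraints. If $\pi(x,\cdot)$ is onto, it ranges over all admissible inputs $u$.

Assumptions 5 and 6 are not used here. We require the following instead.

**Assumption 7.** We have $\ell=L_\pi$. The set $\mathbb Z_\pi$ is compact with $0$ in its interior, and (2) holds on all of $\mathbb Z_\pi$ with a bounded continuous $\lambda$, $\lambda(0)=0$. The maps $f_\pi,L_\pi$ are locally Lipschitz, and continuously differentiable near the origin. The linearization $(A,B)$ of $F$ at $0$ is controllable.

Let $\hat V(x)$ be the infimal cost of undisturbed trajectories in $\mathbb Z_\pi$ from $x$ to $0$.

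**Assumption 8.** The set $\mathbb X_0$ of initial states is compact. For each $x\in\mathbb X_0$, the value $\hat V(x)$ is finite and is unchanged if the trajectories are restricted to the interior of $\mathbb Z_\pi$.

Constraints may thus be active during the transient. For linear $F$ and convex $\mathbb Z_\pi$, taking convex combinations shows that one interior trajectory from each $x\in\mathbb X_0$ to $0$ suffices.

We keep $\theta$ and the data of Assumptions 7 and 8 fixed. A *design of radius $r$* is a choice of $\mathbb W\subseteq B_r$, $0\in\Omega\subseteq B_r$ and terminal ingredients satisfying Assumptions 1 and 4. Constants $C$ depend only on the fixed data and may grow from line to line.

Let $\omega\in\mathcal K$ be a concave modulus of continuity for the derivatives of $f_\pi$ and $L_\pi$ near the origin. It is subadditive, and $\omega(Cs)\le C\omega(s)$ for $C\ge1$. The loss per step will be measured by
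$$\varphi(m)=\max_{0\le s\le1}\{m\,\omega(s)-\alpha(s)\}.\tag{15}$$
This function is convex and nondecreasing with $\varphi(0)=0$. Hence it is superadditive, and $C\varphi(m)\le\varphi(Cm)$ for $C\ge1$. A maximizer satisfies $\alpha(s)\le m\omega(1)$, so $\varphi(m)=o(m)$ as $m\to0$.

We first remove the linear part of the cost, as in Diehl et al. (2011) and Zanon and Faulwasser (2018). The origin is the cheapest steady state, and $[A-I\ \ B]$ has full row rank. Thus there is a Lagrange multiplier $p$ for which
$$H(\xi)=\ell(\xi)+p^\top(F(\xi)-z)$$
satisfies $\nabla H(0)=0$. Put
$$\Lambda(z)=\lambda(z)+p^\top z,\qquad U_N(z)=V_N(z)-p^\top z,\qquad q=\partial_wf_\pi(0)^\top p.$$
Then (2) holds with $(H,\Lambda)$ in place of $(\ell,\lambda)$. On bounded sets,
$$|H(\xi')-H(\xi)|\le C|\xi'-\xi|\,\omega(|\xi|+|\xi'-\xi|).\tag{16}$$
Along any trajectory $\zeta_t=(x_t,v_t)$ of (1) with $r\le1$,
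$$\big|L_\pi(\zeta_t)-q^\top w_t-H(\zeta_t)-p^\top(x_t-x_{t+1})\big|\le C|w_t|\,\omega(|\zeta_t|+|w_t|),\tag{17}$$
since the expression inside the bars equals $p^\top(f_\pi(\zeta_t,w_t)-F(\zeta_t))-q^\top w_t$. Both estimates follow from the mean value theorem near the origin and from Lipschitz continuity elsewhere.

Next we construct differentiable links. Let $M=n$, let $\Phi(y,\mathbf v)$ be the $M$-step nominal transition map, and let $R$ be a right inverse of $\partial_{\mathbf v}\Phi(0,0)$. By the implicit function theorem, $\Phi(y,\mathbf v+Rb)=y'$ has a unique small solution $b$ for small $(y,y',\mathbf v)$. Denote the resulting path by $\Gamma(y,y',\mathbf v)$.

The map $\Gamma$ is continuously differentiable, and its derivative has modulus $C\omega$. It leaves $\mathbf v$ unchanged if $\Phi(y,\mathbf v)=y'$. We restrict its domain so that its elements lie in $B_1$ and, for all small $r$, in $\bar{\mathbb Z}$. Assumptions 2 and 3, and therefore Lemmas 1 and 2, then hold uniformly for all designs of small radius.

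Let $S(y,y',\mathbf v)$ be the sum of $H$ along $\Gamma(y,y',\mathbf v)$. Then $S(0)=0$, $\nabla S(0)=0$, and $\nabla S$ has modulus $C\omega$. The cost of the path is $S+p^\top(y-y')$. Applying (6) to the loop from $0$ to $y$ and back gives $\alpha(|y|)\le C|y|\omega(|y|)$ for small $y$. Taking $s=m$ in (15), we conclude that
$$m\,\omega(m)\le\varphi(Cm)\quad\text{for small } m.\tag{18}$$

The key lemma extends dissipativity to sequences with small jumps. Although $\lambda$ is merely continuous, a jump of size $m$ costs only $\varphi(Cm)$.

**Lemma 3.** *For every $K\ge0$ there is $C$ such that the following holds for all small $\bar m$. Let $\xi_t\in\mathbb Z_\pi$ and $|z_{t+1}-F(\xi_t)|\le m_t\le\bar m$ for $\tau\le t<T$, and put $E_t=m_t\,\omega(|\xi_t|+m_t)$. Then*
$$\sum_{t=\tau}^{T-1}\big(H(\xi_t)-KE_t\big)\ge\Lambda(z_T)-\Lambda(z_\tau)-\sum_{t=\tau}^{T-1}\varphi(Cm_t)-o(1),\tag{19}$$
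*where $o(1)\to0$ as $\bar m\to0$, uniformly in the sequence and its length.*

*Proof.* By (2) and uniform continuity of $\Lambda$ on bounded sets,
$$H(\xi_t)-KE_t\ge\Lambda(z_{t+1})-\Lambda(z_t)+\alpha(|\xi_t|)-o(1).\tag{20}$$
Split the time interval into blocks of length $M$ and at most one shorter block. By (20), the shorter block loses only $o(1)$. Fix a small $\rho_0>0$. A block containing some $|\xi_t|>\rho_0$ loses nothing once $M\,o(1)\le\alpha(\rho_0)$.

Consider any other full block, with initial state $y$, final state $y'$ and inputs $\mathbf v$. Let $m$ be its largest $m_t$. For small $\rho_0$ and $\bar m$, the path $\hat\xi=\Gamma(y,y',\mathbf v)$ is defined.

The path generated by $\mathbf v$ from $y$ stays within $Cm$ of the block, including its final state. Since $\Gamma$ is Lipschitz, $|\hat\xi_t-\xi_t|\le Cm$. By (16), (15) and (18),
$$H(\xi_t)-KE_t\ge H(\hat\xi_t)-Cm\,\omega(|\hat\xi_t|)-Cm\,\omega(m)\ge H(\hat\xi_t)-\alpha(|\hat\xi_t|)-\varphi(Cm).$$
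The path $\hat\xi$ has no jumps and the same endpoints as the block. By (2), the block sum is therefore at least $\Lambda(y')-\Lambda(y)-M\varphi(Cm)$. Finally, $M\varphi(Cm)$ is at most the sum of $\varphi(MCm_t)$ over the block. Adding all blocks proves (19). ∎

The next lemma bounds the effect of a jump on the optimal value. It adapts the standard proof that semiconcave functions are locally Lipschitz (Cannarsa and Sinestrari, 2004). Optimal paths need not be unique.

**Lemma 4.** *There is $\rho_1>0$ such that, for large $N$, small $r$ and $y,h\in B_{\rho_1}$,*
$$U_N(y+h)-U_N(y)\le C|h|\,\omega(|y|+|h|)+2\chi\delta(N),\tag{21}$$
*with $\delta$ from Lemma 1 at any fixed level $c\ge c_1\rho$. Moreover, for each $\vartheta>0$, the left side is at most $\vartheta|h|$ if $|y|$, $|h|$ and $1/N$ are small enough.*

*Proof.* By (7), (8) and (10), an optimal path from $y$ satisfies
$$\sum_{j<M}\alpha(|\xi_j^*|)\le2c_1|y|+2\delta(N).$$
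For small $\rho_1$ and large $N$, its first $M$ steps therefore equal $\Gamma(y,z_M^*,\mathbf v^*)$. Replacing them by $\Gamma(y+h',z_M^*,\mathbf v^*)$ gives, for $|h'|\le2\rho_1$,
$$U_N(y+h')-U_N(y)\le a^\top h'+C|h'|\omega(|h'|),\qquad a=\nabla_yS(y,z_M^*,\mathbf v^*).\tag{22}$$
The vector $a$ tends to zero with $|y|$ and $1/N$, uniformly in the design. This proves the second claim.

Linking a small $z$ to $0$, and using that loops have nonnegative cost, we get
$$-S(0,z,0)\le V_\infty(z)-p^\top z\le S(z,0,0).$$
If $\chi=0$, the same bounds hold for $U_N(z)$, because $V_N\ge V_\infty$ and the link followed by resting is feasible. If $\chi=1$, we use (8). In both cases,
$$|U_N(z)|\le C|z|\omega(|z|)+\chi\delta(N)\qquad\forall z\in B_{3\rho_1}.\tag{23}$$
Let $s=|y|+|h|$. If $a\ne0$, insert $h'=-sa/|a|$ into (22) and use (23). This gives $|a|s\le Cs\omega(s)+2\chi\delta(N)$. Since $|h|\le s$, inequality (22) with $h'=h$ now yields (21). ∎

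The last lemma treats the initial phase.

**Lemma 5.** *Fix $\bar x\in\mathbb X_0$, $s\in(0,\rho]$ and $k\in\mathbb N$. If $|x_0-\bar x|$ and $r$ are small enough, then:*

1. *$V_\infty(x_0)\le\hat V(\bar x)+s$.*
2. *Every trajectory of (1) from $x_0$ into $B_s$ of length at most $k$ costs at least $\hat V(\bar x)-(c_1+1)s$.*

*Proof.* For the first claim, take an interior trajectory from $\bar x$ to $0$ of cost at most $\hat V(\bar x)+s/2$. Apply its inputs from $x_0$ and append a link. By continuity, the result lies in $\bar{\mathbb Z}$ and has the required cost.

If the second claim failed, compactness would give an undisturbed trajectory in $\mathbb Z_\pi$ from $\bar x$ into $B_s$ of cost at most $\hat V(\bar x)-(c_1+1)s$. Appending a link contradicts the definition of $\hat V$. ∎

We can now state the main result. For $\theta=0$ it applies to the scheme of Klöppelt et al. (2021) without modification.

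**Theorem 2.** *Let Assumptions 7 and 8 hold, let $\eta=0$, and fix $\theta\ge0$. There are $C,k_0>0$, $\delta_1,\delta_2,\delta_3\in\mathcal L$ and $\gamma\in\mathcal K$ with the following property. Consider any design of radius $r\le1/k_0$, any $N,T\ge k_0$, any $x_0\in\mathbb X_0$ and any disturbance sequence in $\mathbb W$. Put*
$$\Delta=\delta_1(N)+\delta_2(T)+\gamma(r).$$
*Then Algorithm 1 is feasible at all times, $|x_T|\le\Delta$, and for every $\kappa\ge0$,*
$$\mathcal J_T^{\rm cl}\le\mathcal J_T^*(x_0,w,\kappa)+\Delta+C\kappa+\chi T\delta_3(N)+T\varphi(Cr).\tag{24}$$
*If $\theta>|p|$, the last term can be replaced by $\sum_{t<T}\varphi(C|w_t|)$.*

*Proof.* By Lemma 5 and a finite cover of $\mathbb X_0$, there is $c\ge c_1\rho$ with $V_\infty\le c-1$ on $\mathbb X_0$ for small $r$. Since $x_0$ is a candidate in (4), $V_N(z_0)\le V_N(x_0)\le c$ for large $N$. Take $\delta$ from Lemma 1 at level $c+2\bar\lambda+1$.

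Fix $\bar x\in\mathbb X_0$ and a small $s>0$. The constants $C,C_0,C_1$ below depend on neither. We write $o(1)$ for terms that vanish as $r$, $1/N$ and $|x_0-\bar x|$ tend to zero, uniformly in the design, $T$, $w$ and $\kappa$.

*Step 1: Practical convergence.* Since $F(\xi_t)$ is a candidate in (4),
$$g_t\ge-\theta|x_{t+1}-F(\xi_t)|\ge-\theta r.\tag{25}$$
Also $|z_{t+1}-F(\xi_t)|\le2r$. Continuity of $\lambda$ thus gives $\nu_t-g_t\le o(1)$. Lemma 2 yields feasibility at all times and a number $k$ with $|z_t|\le s$ for $t\ge k$. Enlarge $k$ so that $k\alpha(s)\ge\hat V(\bar x)+\bar\lambda$, and let $T\ge k$. Then $|x_T|\le s+r$.

Let $e_t=x_t-z_t$. If $\theta>|p|$, apply Lemma 4 with $\vartheta<\theta-|p|$. For small $s$ and $t\ge k$, it gives $V_N(x_t)<V_N(z_t)+\theta|e_t|$ unless $e_t=0$. By optimality of $z_t$, we therefore have $e_t=0$ for $t\ge k$ in this case.

*Step 2: Upper bound for the closed loop.* Choose $C_0\ge1$ so that
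$$m_t=C_0(|e_t|+|e_{t+1}|+|w_t|)$$
bounds both $|z_{t+1}-F(\xi_t)|$ and $|x_{t+1}-F(\xi_t)|$. Define $E_t$ as in Lemma 3. We claim that
$$U_N(z_{t+1})-U_N(F(\xi_t))\le C_1E_t+2\chi\delta(N).$$
If $|F(\xi_t)|\le\rho_1$, this follows from (21) and $|F(\xi_t)|\le C|\xi_t|$. Otherwise $\omega(|\xi_t|)$ is bounded away from zero, and by (25) the left side is at most $(\theta+|p|)m_t$. Together with (9), the claim gives
$$H(\xi_t)\le U_N(z_t)-U_N(z_{t+1})+C_1E_t+3\chi\delta(N).\tag{26}$$

Sum (26) over $k\le t<T$ and compare with (19) for $K=C_1+1$. With $Y_t=U_N(z_t)+\Lambda(z_t)=V_N(z_t)+\lambda(z_t)$, this gives
$$\sum_{t=k}^{T-1}E_t\le Y_k-Y_T+R_T+3\chi T\delta(N)+o(1),\qquad R_T=\sum_{t=k}^{T-1}\varphi(Cm_t).$$
By (7) and (8), $Y_k-Y_T\le2c_1s+o(1)$. Moreover, $\sum_{t<k}E_t=o(1)$.

Now (17), (16) and (26) imply
$$\mathcal J_T^{\rm cl}-\sum_{t<T}q^\top w_t\le V_N(z_0)-V_N(z_T)+2|p|r+C\sum_{t<T}E_t+3\chi T\delta(N).$$
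Lemmas 1 and 5 give $V_N(z_0)\le\hat V(\bar x)+s+o(1)$ and $-V_N(z_T)\le c_1s+o(1)$. Hence
$$\mathcal J_T^{\rm cl}\le\hat V(\bar x)+\sum_{t<T}q^\top w_t+CR_T+C\chi T\delta(N)+Cs+o(1).\tag{27}$$

*Step 3: Lower bound for the benchmark.* Let $\zeta_t'=(x_t',v_t')$ be any competing trajectory. Its jumps relative to $F$ are at most $C|w_t|$. By (17) and Lemma 3 with a suitable fixed $K$, for every $\tau\le T$,
$$\sum_{t=\tau}^{T-1}\big(L_\pi(\zeta_t')-q^\top w_t\big)\ge\lambda(x_T')-\lambda(x_\tau')-\sum_{t<T}\varphi(C|w_t|)-o(1).$$
Let $\tau$ be the first time before $k$ at which $|x_\tau'|\le s$, and let $\tau=k$ if there is none. In both cases,
$$\sum_{t<\tau}L_\pi(\zeta_t')-\lambda(x_\tau')\ge\hat V(\bar x)-Cs-o(1).$$
In the first case this follows from Lemma 5. In the second, (2) and continuity of $\lambda$ bound the left side from below by $k\alpha(s)-\bar\lambda-o(1)$.

We have $\sum_{t<\tau}q^\top w_t=o(1)$. Also $\lambda(x_T')\ge-C\kappa$, because $\lambda$ is bounded and $|\lambda(x)|\le c_1|x|$ on $B_\rho$. Adding the two parts gives
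$$\mathcal J_T^*\ge\hat V(\bar x)+\sum_{t<T}q^\top w_t-\sum_{t<T}\varphi(C|w_t|)-C\kappa-Cs-o(1).\tag{28}$$

*Step 4: Comparison.* Subtract (28) from (27). The terms $q^\top w_t$ cancel. The terms containing $\varphi$ total at most $T\varphi(Cr)$. If $\theta>|p|$, they total at most $\sum_{t<T}\varphi(C|w_t|)$, by Step 1. With $\delta_3=C\delta$, the assertions therefore hold with $Cs+o(1)$ in place of $\Delta$.

Let $D(j)$ be the least value of $\Delta$ for which they hold on all of $\mathbb X_0$ whenever $N,T,1/r\ge j$. This function is nonincreasing. A finite cover of $\mathbb X_0$ shows that $\lim_jD(j)\le Cs$, and since $s$ is arbitrary, the limit is zero. For large $k_0$, majorize $D$ on $[k_0,\infty)$ by some $\delta_1\in\mathcal L$. Then take $\delta_2=\delta_1$ and $\gamma(r)=\delta_1(1/r)$. ∎

For power laws the loss is explicit.

**Corollary 3.** *In Theorem 2, let $\alpha(s)=c_\alpha s^d$, and let the derivatives of $f_\pi,L_\pi$ be $\beta$-Hölder near the origin, where $0<\beta\le1$ and $d\ge1+\beta$. Then the last term of (24) is at most $CTr^{d/(d-\beta)}$. For $\theta>|p|$ it can be replaced by $C\sum_{t<T}|w_t|^{d/(d-\beta)}$.*

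*Proof.* With $\omega(s)=Cs^\beta$, the expression in (15) is positive only if $s^{d-\beta}\le Cm$. Hence $\varphi(m)\le Cm^{d/(d-\beta)}$. ∎

For twice continuously differentiable data and quadratic dissipation, the exponent is $2$. If in addition $\chi=0$, $\theta>|p|$ and $w$ is square summable, the loss is bounded uniformly in $T$.

Estimates (27) and (28) also explain the first-order error in Corollaries 1 and 2 of Klöppelt et al. (2021). A comparison with an undisturbed trajectory has to absorb $\sum_tq^\top w_t$. This term is paid by every input sequence, even with full preview, and so it does not represent suboptimality.

**Remark 2.** Let Assumption 7 hold, with $\chi=0$, $N\ge M$, $r$ small and $\operatorname{int}\Omega\ne\emptyset$. Then the closed-loop assumption of Klöppelt et al. (2021) implies $\nabla\ell(0)=0$.

To see this, note that the optimal path from $0$ rests there, by (6) and $V_{\rm f}\ge-\lambda$. Their assumption at $z=0$ therefore requires $\lambda(z')\le0$ for the minimizer $z'$ of (4), with $\theta=0$, at every $x\in\Omega$. Also $V_\infty(z')\le V_N(z')\le V_N(0)=0$, so (7) forces $z'=0$. Thus $V_N\ge0$ on $\Omega-\Omega$, which is a neighborhood of the origin. Since $V_N(y)\le p^\top y+S(y,0,0)=p^\top y+o(|y|)$, we get $p=0$ and hence $\nabla\ell(0)=0$.

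## 6. EXAMPLES

All examples are scalar, with $\pi(x,v)=v$, $\ell=L_\pi$ and $\Omega=\mathbb W=[-r,r]$, $r\le1$. Storage functions are truncated outside a large interval. We first consider
$$x^+=x^+(u,w)=u+w,\qquad L_\pi(x,u)=P(x)-P(u)+|u-ax|^j,\qquad\mathbb Z_\pi=[-10,10]^2,$$
where $j\in\{1,2\}$, $|a|\le3/4$, and $P$ is Lipschitz with $P(0)=0$.

The function $|v-az|^j+(|z|^j-|v|^j)/4$ is positive definite, so (2) holds with $\lambda(z)=-P(z)+|z|^j/4$. We take $\mathbb X_{\rm f}=[-9,9]$ and $V_{\rm f}=P$. Then Assumptions 1–5 hold, $V_N=V_\infty=P$ on the feasible set, and the optimal input is $v=az$.

*Assumption 6 cannot be deleted.* Let $j=r=1$, $a=1/2$, $\theta=\eta=0$ and
$$P(z)=-\min\{z,1\}-\max\{z-2,0\}.$$
For $x_0=3/2$ and $w\equiv0$, the minimizers along the closed loop are unique, and
$$x_t=1+2^{-t-1},\qquad z_t=2+2^{-t-1},\qquad\ell(\xi_t)=-2^{-t-1}.$$
Thus $J_T^{\rm cl}\to-1$ for every $N$, whereas $V_\infty(z_0)=-3/2$.

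*Exceptional times occur in Theorem 1.* Let $j=r=1$, $a=-3/4$, $\theta=0$, $\eta=1/4$ and
$$P(z)=\min\{|z|,\ 4|z-2|-\tfrac12,\ 4|z+\tfrac32|-1\}.$$
Given $T\ge2$, let $x_0=0$ and $w_t=0$, except for $w_{T-2}=1$. Then $\xi_t=0$ for $t\le T-2$, and $\xi_{T-1}=(2,-3/2)$. Hence $J_T^{\rm cl}=1/2$, whereas $V_\infty(z_0)=0$. An exception can therefore occur arbitrarily late.

*The threshold $|p|$ in Theorem 2 cannot be lowered.* Let $j=2$, $a=1/2$ and $P(z)=z$, so that $p=1$. Take $\eta=0$, $\theta<1$, $x_0=0$ and $w\equiv0$. Then $z_t=x_t-r$, $x_t\le0$ and
$$\mathcal J_T^{\rm cl}=-x_T+Tr^2/4\ge Tr^2/4,$$
while resting at the origin costs nothing. The original scheme thus loses order $Tr^2$ even without disturbances.

Finally, the exponent of Corollary 3 is optimal. A controller is called causal if $u_t$ is a function of $w_0,\dots,w_{t-1}$.

**Proposition 2.** *Let $0<\beta\le1$ and $d\ge1+\beta$. There are $c>0$ and a problem satisfying the assumptions of Corollary 3, with $\mathbb X_0=\{0\}$, such that the following holds. For all $r\le1/2$, all amplitudes $r_t\in[0,r]$ and every causal controller respecting the constraints, there is a disturbance with $|w_t|=r_t$ and*
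$$\sum_{t<T}L_\pi(x_t,u_t)-\mathcal J_T^*(0,w,\kappa)\ge c\sum_{t\le T-2}|w_t|^{d/(d-\beta)}-2\qquad\forall T\ge1,\ \kappa\ge0.$$

*Proof.* Let $\mathbb Z_\pi=[-1,1]^2$ and
$$x^+=u+\psi(u,w),\qquad\psi(u,w)=uw\,(u^2+w^2)^{(\beta-1)/2},\qquad L_\pi=x-u+|x|^d+|u|^d,$$
with $\psi(0,0)=0$. The function $\psi$ is homogeneous of degree $1+\beta$ and smooth off the origin, so its gradient is $\beta$-Hölder. For $|u|,|w|\le1$ we have $|\psi|\le\min\{|u|,|w|\}$, so $\Omega=[-r,r]$ is invariant. Inequality (2) holds with $\lambda(z)=-z$ and $\alpha(s)=2^{-d/2}s^d$. Assumption 8 holds because resting at $0$ is optimal.

Every trajectory from $0$ has cost
$$-x_T+\sum_{t<T}\big(\psi(u_t,w_t)+|x_t|^d+|u_t|^d\big).$$
Against a causal controller, choose $w_t=\pm r_t$ with $u_tw_t\ge0$. Its cost is then at least $-2$.

In hindsight, put $s_t=r_t^{1/(d-\beta)}\in[r_t,1]$ and fix $b\in(0,1/2]$. Use $u_t'=-b\,s_t\operatorname{sign}w_t$ for $t\le T-2$, and $u_{T-1}'=0$. Then $|x_{t+1}'|\le2bs_t$, $x_T'=0$, and $\psi(u_t',w_t)\le-bs_t^d/2$ for $t\le T-2$. The cost is at most
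$$\big(-b/2+(1+2^d)b^d\big)\sum_{t\le T-2}s_t^d.$$
Since $d>1$, the factor in front is negative for small $b$. ∎

## 7. CONCLUSION

The non-averaged performance bound for tube-based EMPC with terminal conditions remains valid when closed-loop dissipativity is weakened to Assumption 6, which an arbitrarily small update threshold enforces. With or without terminal conditions, the transient bound remains valid up to a bounded number of exceptional times. For small tubes, and under Assumptions 7 and 8, the real closed loop is moreover nearly optimal against a benchmark with full preview. In the power-law case, the exponent of its loss is the best that a causal controller can guarantee. This second result is restricted to $\ell=L_\pi$ and an interior steady state; it does not cover large tubes or the modified stage costs.

## REFERENCES

Amrit, R., Rawlings, J.B., and Angeli, D. (2011). Economic optimization using model predictive control with a terminal cost. *Annual Reviews in Control*, 35(2).

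Bayer, F.A., Müller, M.A., and Allgöwer, F. (2014). Tube-based robust economic model predictive control. *Journal of Process Control*, 24(8).

Bayer, F.A., Müller, M.A., and Allgöwer, F. (2018). On optimal system operation in robust economic MPC. *Automatica*, 88.

Cannarsa, P. and Sinestrari, C. (2004). *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser.

Degner, M., Soloperto, R., Zeilinger, M.N., Lygeros, J., and Köhler, J. (2024). Adaptive economic model predictive control: Performance guarantees for nonlinear systems. arXiv:2412.13046.

Diehl, M., Amrit, R., and Rawlings, J.B. (2011). A Lyapunov function for economic optimizing model predictive control. *IEEE Transactions on Automatic Control*, 56(3).

Grüne, L. (2013). Economic receding horizon control without terminal constraints. *Automatica*, 49(3).

Grüne, L. and Panin, A. (2015). On non-averaged performance of economic MPC with terminal conditions. *Proc. 54th IEEE Conference on Decision and Control*.

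Grüne, L. and Stieler, M. (2014). Asymptotic stability and transient optimality of economic MPC without terminal conditions. *Journal of Process Control*, 24(8).

Klöppelt, C., Schwenkel, L., Allgöwer, F., and Müller, M.A. (2021). Transient performance of tube-based robust economic model predictive control. *IFAC-PapersOnLine*, doi:10.1016/j.ifacol.2021.08.520. arXiv:2102.09404.

Köhler, J. and Zeilinger, M.N. (2022). A model predictive control framework with robust stability guarantees under unbounded disturbances. arXiv:2207.10216.

Lin, Y., Hu, Y., Qu, G., Li, T., and Wierman, A. (2022). Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity. arXiv:2210.12312.

Mair, J., Schwenkel, L., Müller, M.A., and Allgöwer, F. (2026). On stability and non-averaged performance of economic MPC with terminal conditions for optimal periodic operation. arXiv:2604.12840.

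Mayne, D.Q., Seron, M.M., and Raković, S.V. (2005). Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41(2).

Messerer, F., Baumgärtner, K., Lucia, S., and Diehl, M. (2024). Fourth-order suboptimality of nominal model predictive control in the presence of uncertainty. arXiv:2403.04559.

Morse, A.S., Mayne, D.Q., and Goodwin, G.C. (1992). Applications of hysteresis switching in parameter adaptive control. *IEEE Transactions on Automatic Control*, 37(9).

Schießl, J., Ou, R., Faulwasser, T., Baumann, M.H., and Grüne, L. (2024). Near-optimal performance of stochastic economic MPC. arXiv:2403.15159.

Schwenkel, L., Köhler, J., Müller, M.A., and Allgöwer, F. (2020). Robust economic model predictive control without terminal conditions. *Proc. 21st IFAC World Congress*. arXiv:1911.12235.

Zanon, M. and Faulwasser, T. (2018). Economic MPC without terminal constraints: Gradient-correcting end penalties enforce asymptotic stability. *Journal of Process Control*, 63.
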